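# Conditioning Sparse Lower Probabilities: When Möbius Assignments Can Serve as Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probability bounds can be conditioned incrementally by keeping either a system of constraints or, for 2-monotone priors, a pair of Möbius transforms. For belief functions the two methods have comparable size, since the Möbius assignments are the right-hand sides of a small transportation problem. This paper determines how far that correspondence survives when assignments may be negative. We consider constraint systems that have arbitrary auxiliary variables and depend affinely on the assignments.

For fixed $\ell\ge2$ and $d$, the $\ell$-monotone lower probabilities whose focal elements have at most $d$ states admit an exact linear system of this kind, of polynomial size, if and only if $d\le\ell+1$. Beyond this threshold there is a prior on $N$ states with the following property, for some $\beta>0$. Every such system of size at most $\exp(N^\beta)$ that stays sound under small relative changes of the assignments reports a posterior lower bound near 0 where the true bound is near 1. The same holds for semidefinite systems when $d\ge2\ell+3$. It follows that a single relaxation that exactly minimizes all submodular polynomials of degree four needs $\exp(N^{1/5-o(1)})$ linear inequalities. In degree seven, a semidefinite relaxation must be equally large.

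## 1. Introduction

A reasoner who works with bounds on probabilities must decide what to store between one observation and the next. Storing only the current bounds is not enough, because later conclusions then depend on the order in which evidence arrived.

Two remedies are available. One is to describe the set of admissible distributions by linear constraints and to answer queries by linear programming ([22], [24]). The other, due to Chrisman [8], is to store the Möbius transforms produced by Dempster conditioning and by strong conditioning, together with two scalars. It is exact for 2-monotone priors and never increases the number of focal elements.

One might suspect that the second remedy is a special case of the first. Chrisman himself interprets each Möbius assignment as a constraint. A positive assignment is mass that may move within its focal element, and a negative assignment is "anti-mass" that may cancel mass there. For belief functions this is an exact linear program. With anti-mass it admits too many distributions, but a more elaborate program might repair it. Sparse lower probabilities could then be combined with other assessments and used inside larger optimization models as easily as belief functions are.

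This paper shows when such a repair exists. A *constraint scheme* is a system of linear or semidefinite constraints, with any number of auxiliary variables, in which the Möbius assignments appear affinely. For 2-monotone priors on $N$ states the results are as follows.

- If focal elements have at most three states, there is an exact linear scheme with a constant number of inequalities per focal element.
- If they may have four states, an exact linear scheme needs $\exp(N^{1/5-o(1)})$ inequalities. A smaller scheme that never discards a consistent distribution must return some nearly vacuous posterior intervals where the true intervals have vanishing width.
- If they may have seven states, the same is true of semidefinite schemes.

The exponent $1/5$ tends to $1$ as the focal elements grow. Higher orders of monotonicity move the thresholds but do not remove them. The lower bounds hold even if the scheme is designed around one prior and need only tolerate small relative changes in its assignments. They do require that tolerance and the affine dependence. They are not bounds on the description of one isolated set of distributions.

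The closest earlier work is that of Grabisch and Tiwary [13]. They show that the cone of $d$-additive $\ell$-monotone games has large extension complexity when $2\le\ell\le d-2$. That result concerns recognizing monotonicity. Our schemes are promised monotonicity and may behave arbitrarily on other inputs. Živný, Cohen and Jeavons [26] showed that the graph-cut representation of submodular cubics [4] does not extend to quartics. Our result excludes every small linear relaxation. Lower bounds are also known for individual matroid polytopes, by counting [19] and recently for explicit examples [10]. These are stronger than ours in concerning a single polytope, but they impose no sparsity on the Möbius transform.

The proofs follow the factorization approach to extended formulations ([25], [11], [12]) and its use for constraint satisfaction ([6], [16], [17], [5]). The semidefinite case uses the functional of Grigoriev [14] and Schoenebeck [20], together with a smoothing lemma proved below. Exponential lower bounds for approximate semidefinite formulations of other problems appear in [10], and no priority is claimed for such bounds in general.

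Section 2 gives background and an example. Section 3 defines constraint schemes, treats the positive case and states the main theorem. Sections 4 and 5 develop the tools, and Section 6 constructs the prior. Section 7 applies the theorem to submodular minimization, and Section 8 concludes.

## 2. Lower Probability

Let $\Omega$ be a frame with $N$ states. We specify a lower probability by its Möbius transform $m$:
$$\underline P(A)=\sum_{B\subseteq A}m(B),\qquad m(\emptyset)=0,\qquad \sum_Bm(B)=1 .$$
Its conjugate is $\overline P(A)=1-\underline P(\Omega\setminus A)$. The sets with $m(B)\neq0$ are the *focal elements*. We write $\mathcal P(m)$ for the set of *consistent* distributions, those $p$ with $p(A)\ge\underline P(A)$ for all $A$.

For $\ell\ge2$, the function $\underline P$ is an $\ell$-monotone lower probability exactly when
$$\sum_{J\subseteq B\subseteq A}m(B)\ge0\qquad\text{for all }J\subseteq A\text{ with }1\le|J|\le\ell \tag{1}$$
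(see [7]). We then also call $m$ $\ell$-monotone.

Suppose $m$ is 2-monotone. The extreme points of $\mathcal P(m)$ are obtained by ordering $\Omega$ and giving each assignment to the last state of its focal element ([21], [7]). In particular, every bound $\underline P(A)$ is attained. If $\underline P(E)>0$, the least value of $p(A|E)$ over $\mathcal P(m)$ is ([24], [8])
$$\underline P(A|E)=\frac{\underline P(A\cap E)}{\underline P(A\cap E)+\overline P(E\setminus A)} . \tag{2}$$
The representation of [8] evaluates (2), after any sequence of observations, by summing over focal elements.

The *core* of a set function $g$ consists of the additive functions that dominate $g$ and agree with it on $\Omega$. The core of a sum of supermodular functions is the Minkowski sum of their cores [9].

### 2.1. An Example

A machine has exactly one of the faults $0,1,2,3$. Let
$$m(\{0\})=0.1,\qquad m(\{1,2\})=m(\{1,3\})=m(\{2,3\})=0.45,\qquad m(\{1,2,3\})=-0.45 .$$
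This prior is 2-monotone. If a test excludes fault 1, then (2) gives $\{2,3\}$ the posterior lower probability $0.45/0.55=9/11$.

Now move mass and anti-mass freely. Send the masses of $\{1,2\}$ and $\{1,3\}$ to fault 1. Send the mass of $\{2,3\}$ to fault 2, and cancel it there. The result is the distribution $(0.1,0.9,0,0)$, under which $\{2,3\}$ has posterior probability 0. So the free movement of anti-mass loses the whole bound.

## 3. Constraint Schemes

A *description of size $R$* of a convex set presents it as the set of $x$ for which some auxiliary vector $u$ satisfies
$$\Phi(x,u)\succeq0,\qquad\Psi(x,u)=0 .$$
Here $\Phi$ and $\Psi$ are affine, and $\Phi$ takes values in the symmetric $R\times R$ matrices. Equations and auxiliary variables are not counted. The description is called *semidefinite* in general. It is *linear* if $\Phi$ is diagonal, in which case $R$ is the number of inequalities.

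A *constraint scheme* $K$ for a family $\mathcal F$ of possible focal elements is a description of a set of pairs $(m,p)\in\mathbb R^{\mathcal F}\times\mathbb R^\Omega$. Let $K(m)$ be the set of probability distributions $p$ for which $(m,p)$ is feasible. The scheme is *sound* at $m$ if $\mathcal P(m)\subseteq K(m)$, and *exact* at $m$ if equality holds. To condition, one keeps the intersection $E$ of the evidence and optimizes $p(A|E)$ over $K(m)$.

Listing all inequalities $p(A)\ge\underline P(A)$ gives an exact linear scheme of size $2^N$. Once the signs of the assignments are fixed, moving mass and anti-mass is a small linear scheme. It is sound at every 2-monotone $m$ with those signs, because it admits all the extreme points.

We first show that the defect in Section 2.1 can be repaired. The decomposition used is that of [4] when $\ell=2$; see also [13]. No novelty is claimed for this direction.

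**Theorem 1.** *Let $\ell\ge2$, and let $\mathcal F$ consist of $k$ sets with at most $\ell+1$ states each. There is a linear scheme of size at most $3(\ell+1)k$ that is exact at every $\ell$-monotone $m$ supported on $\mathcal F$.*

**Proof** For $T\in\mathcal F$ with $|T|=\ell+1$, let $g_T$ have Möbius assignment $-1$ on $T$ and $+1$ on each $\ell$-subset of $T$. Then $g_T(A)$ equals $\ell$ if $T\subseteq A$, equals $1$ if $|A\cap T|=\ell$, and equals $0$ otherwise. This is a convex function of $|A\cap T|$, so $g_T$ is supermodular. For $w_T\ge0$, the core of $w_Tg_T$ consists of the vectors $y_T$ supported on $T$ with
$$0\le y_T(i)\le(\ell-1)w_T,\qquad \sum_iy_T(i)=\ell w_T .$$

Take $w_T$ and $y_T$ as auxiliary variables subject to these constraints. Let $m'$ be the Möbius transform of $\underline P-\sum_Tw_Tg_T$, which is linear in $(m,w)$. Require $m'$ to vanish outside $\mathcal F$. For each $B\in\mathcal F$ introduce a vector $x_B\ge0$, supported on $B$, with total $m'(B)$. Finally require $p=\sum_Bx_B+\sum_Ty_T$.

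Every solution $p$ is consistent. Conversely, take $w_T=\max(0,-m(T))$. Then $m'\ge0$ on sets of size $\ell+1$. It is also nonnegative on sets of size less than $\ell$, by (1) with $A=J$. For $|J|=\ell$, apply (1) with
$$A=J\cup\{i:m(J\cup\{i\})<0\}$$
to get $m'(J)\ge0$. In particular every $\ell$-subset of a negative focal element is focal, so $m'$ is supported on $\mathcal F$. Since cores add, every consistent $p$ is a solution. ∎

The main result says that no comparable repair exists for larger focal elements.

**Theorem 2.** *Fix integers $\ell\ge2$ and $d$, and a number $\beta>0$, in one of the following cases:*

*(a) schemes are linear, $d\ge\ell+2$, and $\beta<\dfrac{d-\ell-1}{d+1}$;*

*(b) schemes are semidefinite, $d\ge2\ell+3$, and $\beta<\dfrac{d-2\ell-2}{d-2}$.*

*Then there is $c>0$ such that the following holds for all large $N$, with $\tau=N^{-c}$. There is an $\ell$-monotone prior $\underline P_0$ on $\Omega=\{0,1,\dots,N-1\}$, whose transform $m_0$ has focal elements of at most $d$ states, with this property.*

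*Let $K$ be any scheme of size at most $\exp(N^\beta)$ that is sound at every $\ell$-monotone $m$ satisfying*
$$|m(B)-m_0(B)|\le\tau\,|m_0(B)|\qquad\text{for all }B. \tag{3}$$
*Then for all but a fraction $\tau$ of the sets $A\subseteq\{1,\dots,N-1\}$, and for $E=A\cup\{0\}$,*
$$\underline P_0(A|E)\ge1-\tau,\qquad\text{but}\qquad p(E)>0\ \text{ and }\ p(A|E)\le\tau\ \text{ for some }p\in K(m_0).$$

Condition (3) preserves the focal elements and their signs, so the theorem covers schemes that treat mass and anti-mass differently. The scheme may be chosen with full knowledge of $m_0$.

The idea of the proof is that large random changes of the assignments cancel in the sums (1), so a sound scheme must accept them. A small scheme that accepts them must also accept certain highly structured changes. Convexity then forces an inconsistent distribution into $K(m_0)$.

## 4. Smoothing Matrix Functions

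For $z\in\{-1,1\}^n$ and $U\subseteq[n]$, put $\chi_U(z)=\prod_{i\in U}z_i$. A scalar or matrix function on this cube has an expansion $f=\sum_U\hat f(U)\chi_U$. Its smoothed version is
$$\mathcal N_\rho f=\sum_U\rho^{|U|}\hat f(U)\chi_U .$$
Expectations over sign vectors are uniform, logarithms are natural, and $\|\cdot\|_F$ is the Frobenius norm.

This section shows that smoothing a positive semidefinite function gives it a factor concentrated on low degrees. The coordinatewise induction with Schatten norms is in the style of matrix hypercontractivity [2]. We use standard facts from [3]: the divided-difference formula for derivatives of matrix functions and, for $1<\alpha\le2$, the convexity of $\operatorname{tr}X^\alpha$ and the operator monotonicity of $X^{\alpha-1}$.

**Lemma 1.** *Let $1<\alpha\le2$ and $\rho=(\alpha-1)/2500$. Let $X,\Delta$ be symmetric matrices with $X\pm\Delta\succeq0$. Define $C_0,C_1$ by $C_0\pm C_1=(X\pm\rho\Delta)^{1/2}$. Then*
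$$\operatorname{tr}(C_0^2+25C_1^2)^\alpha\le\tfrac12\operatorname{tr}(X+\Delta)^\alpha+\tfrac12\operatorname{tr}(X-\Delta)^\alpha .$$

**Proof** All these matrices vanish on the kernel of $X$, so we may assume $X\succ0$. Put $X_u=X+u\Delta$ and $\varphi(u)=\operatorname{tr}X_u^\alpha$.

Since $C_0^2+C_1^2=X$, the matrix $X'=C_0^2+25C_1^2$ equals $X+24C_1^2$ and satisfies $X'\preceq25X$. Convexity and operator monotonicity give
$$\operatorname{tr}X'^{\,\alpha}-\varphi(0)\le24\alpha\operatorname{tr}(X'^{\,\alpha-1}C_1^2)\le625\alpha\operatorname{tr}(X^{\alpha-1}C_1^2). \tag{4}$$

Let $Y_u=\frac{d}{du}X_u^{1/2}$, so that $C_1=\frac12\int_{-\rho}^{\rho}Y_u\,du$. For $|u|\le\rho$ we have $X\preceq2X_u$. By Cauchy–Schwarz and operator monotonicity,
$$\operatorname{tr}(X^{\alpha-1}C_1^2)\le\frac\rho2\int_{-\rho}^{\rho}\operatorname{tr}(X^{\alpha-1}Y_u^2)\,du\le\rho\int_{-\rho}^{\rho}\operatorname{tr}(X_u^{\alpha-1}Y_u^2)\,du. \tag{5}$$

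Work in an eigenbasis of $X_u$, with eigenvalues $x_i$. There $(Y_u)_{ij}=\Delta_{ij}/(\sqrt{x_i}+\sqrt{x_j})$, so
$$\operatorname{tr}(X_u^{\alpha-1}Y_u^2)\le\sum_{i,j}\Delta_{ij}^2\max(x_i,x_j)^{\alpha-2}.$$
Reading divided differences as derivatives when $x_i=x_j$, we also have
$$\varphi''(u)=\alpha\sum_{i,j}\Delta_{ij}^2\,\frac{x_i^{\alpha-1}-x_j^{\alpha-1}}{x_i-x_j}\ge\alpha(\alpha-1)\sum_{i,j}\Delta_{ij}^2\max(x_i,x_j)^{\alpha-2}.$$
Combining these two bounds with (4) and (5),
$$\operatorname{tr}X'^{\,\alpha}-\varphi(0)\le\frac14\int_{-\rho}^{\rho}\varphi''(u)\,du\le\frac12\int_{-1}^1(1-|u|)\varphi''(u)\,du=\frac{\varphi(1)+\varphi(-1)}2-\varphi(0).$$
This is the claim. ∎

**Lemma 2.** *Let $n\ge3$ and $\rho=1/(2500\log n)$. For each $z\in\{-1,1\}^n$, let $G(z)$ be a positive semidefinite $R\times R$ matrix of trace at most 1. Then $\mathcal N_\rho G=QQ^{\mathsf T}$ for a rectangular matrix function $Q$ with*
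$$\sum_U9^{|U|}\|\hat Q(U)\|_F^2\le3R. \tag{6}$$

**Proof** Put $\alpha=1+1/\log n$. We construct positive semidefinite matrices $G_j(z_{j+1},\dots,z_n)$ of order $2^jR$, starting from $G_0=G$.

With the later coordinates fixed, write $G_{j-1}=X+z_j\Delta$. Take $C_0,C_1$ from Lemma 1 and set
$$G_j=\begin{pmatrix}C_0\\5C_1\end{pmatrix}\begin{pmatrix}C_0&5C_1\end{pmatrix}.$$
The nonzero eigenvalues of $G_j$ are those of $C_0^2+25C_1^2$. By Lemma 1, $\mathbb E\operatorname{tr}G_j^\alpha$ does not increase with $j$. Hence the constant matrix $G_n$ has $\operatorname{tr}G_n^\alpha\le1$.

Let $V_j=\begin{pmatrix}I&z_jI/5\end{pmatrix}$. Then
$$V_jG_jV_j^{\mathsf T}=(C_0+z_jC_1)^2=X+\rho z_j\Delta,$$
which is $G_{j-1}$ smoothed in coordinate $j$. The matrices $V_1,\dots,V_{j-1}$ do not involve $z_j$. By induction, $\mathcal N_\rho G=VG_nV^{\mathsf T}$ with $V=V_1\cdots V_n$. The matrix $V$ is a row of blocks $5^{-|U|}\chi_U(z)I$, one for each $U\subseteq[n]$.

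Take $Q=VG_n^{1/2}$. The left side of (6) equals $\operatorname{tr}(WG_n)$, where $W$ is block diagonal with blocks $(9/25)^{|U|}I$. The exponent conjugate to $\alpha$ is $\alpha'=1+\log n$. Since $9/25<1/e$,
$$\operatorname{tr}W^{\alpha'}=R\bigl(1+(9/25)^{\alpha'}\bigr)^n\le R(1+1/n)^n\le3R .$$
Hölder's inequality for Schatten norms now gives (6). ∎

## 5. Random and Structured Assignments

Fix $\ell,d,\beta$ and one of the two cases of Theorem 2. Implied constants depend only on these, and $n$ is sufficiently large. We use two forms of Bonami's inequality [18, Chapter 9]:

- $\|f\|_q\le q^{d/2}\|f\|_2$ if $f$ has degree at most $d$ and $q\ge2$;
- $\|f\|_4^2\le\sum_U3^{|U|}\hat f(U)^2$ for every $f$.

By the triangle inequality applied to the squared entries, the second form extends to matrix functions with the Frobenius norm.

The next lemma provides functionals that behave like expectations under which each $\chi_T(z)$ is correlated with a prescribed random sign $s_T$. This is the viewpoint of pseudo-calibration ([1], [5]). Functionals act on matrices entrywise.

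**Lemma 3.** *There is $\gamma>0$ such that, for all large $n$, there are a family $\mathcal T$ of $M$ subsets of $[n]$ of size $d$, a number $\varepsilon\in(0,1]$, and linear functionals $\mathcal E_s$ on functions of $z$, indexed by $s\in\{-1,1\}^{\mathcal T}$, with these properties.*

*(i) Every set of size $j\le\ell$ lies in $O(Mn^{-j})$ members of $\mathcal T$. The number $L=\sqrt{M/n^{\ell+1}}$ satisfies $\varepsilon L\ge n^\gamma$.*

*(ii) For every $f$ and every $T\in\mathcal T$,*
$$\mathcal E_s1=1,\qquad\mathbb E_s[s_T\,\mathcal E_sf]=\varepsilon\hat f(T),\qquad\mathbb E_s(\mathcal E_sf)^2\le\mathbb E_zf^2 .$$

*(iii) Put $\theta=\exp(-3n^\beta)$. Let the matrices $G(z)\succeq0$ have order $R\le\exp(2n^\beta)$ and trace at most 1, and be diagonal in case (a). Then $\mathcal E_sG\succeq-\theta I$ with probability at least $1-\theta$ over $s$.*

**Proof** *Case (a).* Let $\mathcal T$ contain all $d$-sets. Put $q=6n^\beta$ and $\varepsilon=\frac14q^{-(d+1)/2}$, and define
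$$\mathcal E_sf=\hat f(\emptyset)+\varepsilon\sum_{T\in\mathcal T}s_T\hat f(T).$$
Property (i) follows from $\beta(d+1)<d-\ell-1$, and (ii) from the independence of the signs.

For (iii), let $g$ be a diagonal entry of $G$. Let $\mu$ be its mean and $f$ its homogeneous part of degree $d$. Since $0\le g\le1$,
$$\|f\|_2^2=\mathbb E[fg]\le\|f\|_q\,\mu^{1-1/q}.$$
Bonami's inequality then gives
$$\|f\|_2\le q^{d/2}\mu^{1-1/q}\le e\,q^{d/2}(\mu+e^{-q}).$$
By Hoeffding's inequality, $\sum_Ts_T\hat g(T)\ge-\sqrt{2q}\,\|f\|_2$ except with probability $e^{-q}$. When this holds, $\mathcal E_sg\ge-e^{-q}\ge-\theta$, because $e\sqrt2<4$. A union bound over the $R$ entries proves (iii).

*Case (b).* Choose $\beta'$ strictly between $\beta$ and $(d-2\ell-2)/(d-2)$. Then choose $\zeta\in(0,1/2)$ with
$$\beta'(d/2-1)+\ell+1-d/2+2\zeta<0. \tag{7}$$
Include each $d$-set in $\mathcal T$ independently with probability $\pi=n^{\ell+1+\zeta-d}$. By Chernoff bounds, with probability $1-o(1)$ we have $M=\Theta(n^{\ell+1+\zeta})$ and the first part of (i).

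Put $t_0=n^{\beta'}$. For $1\le t\le t_0$ and $v=\lfloor(d/2+\zeta)t\rfloor$, the probability that some $t$ members lie within $v$ points is at most
$$\binom nv\binom{v^d}t\pi^t\le\Bigl[O(1)\,t^{d/2-1-\zeta}\,n^{\ell+1-d/2+2\zeta}\Bigr]^t .$$
By (7), these bounds sum to $o(1)$. Fix a family $\mathcal T$ with the stated counts for which none of these events occurs.

For $\mathcal S\subseteq\mathcal T$, let $\partial\mathcal S$ be the set of points covered an odd number of times. If $t$ members cover $v'$ points, then at least $2v'-dt$ points are covered exactly once. Therefore
$$|\partial\mathcal S|\ge2\zeta|\mathcal S|\qquad\text{whenever }|\mathcal S|\le t_0. \tag{8}$$

Call $\mathcal S$ *small* if $|\mathcal S|\le t_0/3$. By (8), distinct small families have distinct sets $\partial\mathcal S$. Following [14] and [20], put $\nu_s(U)=\prod_{T\in\mathcal S}s_T$ if $U=\partial\mathcal S$ for a small $\mathcal S$, and $\nu_s(U)=0$ otherwise. With $\rho$ as in Lemma 2, define
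$$\nu_s[f]=\sum_U\nu_s(U)\hat f(U),\qquad\mathcal E_sf=\nu_s[\mathcal N_\rho f],\qquad\varepsilon=\rho^d .$$
Then (i) holds with $\gamma=\zeta/3$. The nonzero $\nu_s(U)$ are distinct monomials in $s$. This gives (ii), and also
$$\mathbb E_s\,\nu_s[f]^2\le\mathbb E_zf^2 . \tag{9}$$

Next we check positivity on low degrees. Put $D=\zeta t_0/3$. For sets of size at most $D$, write $U\sim U'$ if $U\triangle U'=\partial\mathcal S$ for a small $\mathcal S$. Suppose $\mathcal S$ and $\mathcal S'$ witness $U\sim U'$ and $U'\sim U''$. Then (8) gives $|\mathcal S\triangle\mathcal S'|\le D/\zeta$, so $\mathcal S\triangle\mathcal S'$ is small. Thus $\sim$ is an equivalence relation. Within a class with representative $U_0$,
$$\nu_s(U\triangle U')=\nu_s(U\triangle U_0)\,\nu_s(U'\triangle U_0).$$
Consequently, if a matrix function $Q_0$ has degree at most $D$, then $\nu_s[Q_0Q_0^{\mathsf T}]$ is a sum of matrices of the form $ZZ^{\mathsf T}$, one for each class. It is therefore positive semidefinite.

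Take $Q$ from Lemma 2 and split it as $Q_0+Q_1$, where $Q_0$ contains the terms of degree at most $D$. By (6) and Bonami's inequality, the $L^4$ norms of $Q$ and $Q_0$ are at most $\sqrt{3R}$. That of $Q_1$ is at most $\sqrt{3R}\,3^{-D/2}$. Hence
$$\Gamma=\mathcal N_\rho G-Q_0Q_0^{\mathsf T}=QQ_1^{\mathsf T}+Q_1Q_0^{\mathsf T}$$
satisfies $\mathbb E_z\|\Gamma\|_F^2\le36R^23^{-D}$.

The function $\Gamma$ does not depend on $s$. So (9) and Markov's inequality give
$$\Pr_s\bigl[\|\nu_s[\Gamma]\|_F>\theta\bigr]\le36R^23^{-D}\theta^{-2}\le\theta,$$
where the last step uses $\beta'>\beta$. Since $\mathcal E_sG=\nu_s[Q_0Q_0^{\mathsf T}]+\nu_s[\Gamma]$, property (iii) follows. ∎

We also need the factorization theorem ([25], [11], [12]), in the following form.

> If a nonempty convex set $H$ has a description of size $R$, then there are matrices $F(h)\succeq0$, for $h\in H$, of a common order at most $R+1$, such that every affine function nonnegative on $H$ equals $h\mapsto\operatorname{tr}(F(h)G)$ for some $G\succeq0$. If the description is linear, all these matrices may be taken diagonal.

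This is conic duality, applied after restricting to the smallest face of the cone that contains the feasible matrices.

Write $\chi(z)=(\chi_T(z))_{T\in\mathcal T}$, and let $e_T$ denote the unit vectors of $\mathbb R^{\mathcal T}$.

**Lemma 4.** *In the setting of Lemma 3, let $H\subseteq\mathbb R^{\mathcal T}$ have a description of size at most $\exp(2n^\beta)-1$, linear in case (a). Let $0<\lambda\le M$. Suppose that $H$ contains every $\pm e_T$, and contains $\lambda s$ for all $s$ in a set $\Sigma=-\Sigma$ of sign vectors of probability at least $1-2^{-n}$. Then for every $\kappa>0$,*
$$\Pr_z[\kappa\chi(z)\notin H]\le\frac{3\kappa}{\lambda\varepsilon}.$$

**Proof** Call this probability $b$. The origin is interior to $H$. So if $\kappa\chi(z)\notin H$, separation gives a vector $v(z)$ with
$$\langle v(z),h\rangle\le1\ \text{ on }H,\qquad\langle v(z),\chi(z)\rangle=1/\kappa .$$
For all other $z$ put $v(z)=0$. Since $\pm e_T\in H$, we have $|v_T(z)|\le1$.

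By factorization, there are positive semidefinite matrices of order $R\le\exp(2n^\beta)$ with
$$1-\lambda\langle v(z),s\rangle=\operatorname{tr}(F_sG(z))\qquad(s\in\Sigma). \tag{10}$$
Let $\bar F=\mathbb E_s[1_\Sigma F_s]$ and restrict to its range. Conjugate each $F_s$ by $\bar F^{-1/2}$ and each $G(z)$ by $\bar F^{1/2}$. This preserves (10) and diagonality, and it makes $\bar F=I$. Averaging (10) over the symmetric set $\Sigma$ now gives $\operatorname{tr}G(z)=\Pr[\Sigma]\le1$. So Lemma 3(iii) applies to $G$.

Put $\xi_s=\sum_Ts_T\,\mathcal E_sv_T$. By Lemma 3(ii),
$$\mathbb E_s\xi_s=\varepsilon\,\mathbb E_z\langle v(z),\chi(z)\rangle=\varepsilon b/\kappa,\qquad(\mathbb E_s\xi_s^2)^{1/2}\le M .$$
Let $\Sigma'$ be the set of $s\in\Sigma$ with $\mathcal E_sG\succeq-\theta I$. For $s\in\Sigma'$, applying $\mathcal E_s$ to (10) gives $\lambda\xi_s\le1+\theta\operatorname{tr}F_s$. Using Cauchy–Schwarz outside $\Sigma'$, we obtain
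$$\lambda\varepsilon b/\kappa\le1+\theta R+\lambda M\sqrt{\theta+2^{-n}}\le3$$
for large $n$. ∎

## 6. A Prior That Defeats Small Schemes

**Proof of Theorem 2** Put $n=N-1$, and take $\mathcal T,M,\varepsilon,L,\gamma$ from Lemma 3. Let $c=\min(1/2,\gamma/14)$ and $\tau=N^{-c}$. For large $N$,
$$L\ge\varepsilon L\ge\tau^{-13}. \tag{11}$$

*A family of assignments.* Put $\delta=\tau^4$ and $a=1-\tau^2-\ell\delta$. For $h\in\mathbb R^{\mathcal T}$, let $\bar h$ be the average of its coordinates. Define
$$\begin{aligned}
m^h(\{0\})&=\tau^2,\\
m^h(\{i\})&=(\delta-a\bar h)/n&&(i\in[n]),\\
m^h(J)&=\delta\Big/\tbinom n{|J|}&&(J\subseteq[n],\ 2\le|J|\le\ell),\\
m^h(T)&=a(1+h_T)/M&&(T\in\mathcal T),
\end{aligned}$$
and let all other assignments be zero. The assignments sum to 1 and depend affinely on $h$.

To control the sums in (1), define the seminorm
$$\|h\|_*=\max_{J\subseteq A\subseteq[n],\ |J|\le\ell}\ \frac{n^{|J|}}M\Bigl|\sum_{T\in\mathcal T:\ J\subseteq T\subseteq A}h_T\Bigr| .$$
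Taking $J=\emptyset$ and $A=[n]$ shows that $|\bar h|\le\|h\|_*$. We claim:
$$\text{if }\min_Tg_T\ge-1,\ \ |\bar g|\le\delta/3\ \text{ and }\ \|h\|_*\le\delta/3,\ \text{ then }m^{g+h}\text{ is }\ell\text{-monotone}. \tag{12}$$
Indeed, let $J\subseteq[n]$ have size $j$ with $1\le j\le\ell$. The term $B=J$ contributes at least $\delta n^{-j}/3$ to (1). The terms $ah_T/M$ contribute at least $-\delta n^{-j}/3$ in total, and all remaining terms are nonnegative. If instead $0\in J$, the sum is $0$ or $\tau^2$. This proves (12).

For random signs $s$, each sum in $\|s\|_*$ has $O(Mn^{-|J|})$ terms. Hoeffding's inequality and a union bound over at most $3^n$ pairs $(J,A)$ show that, for a suitable constant $C$, the symmetric set
$$\Sigma=\{s:\|s\|_*\le C/L\}$$
has probability at least $1-2^{-n}$. We also have $\|e_T\|_*=n^\ell/M\le1/L$.

*The prior.* Fix $\sigma\in\Sigma$ and put
$$h_0=\tau^5L\,\sigma,\qquad m_0=m^{h_0},\qquad\lambda=\tau^7L .$$
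Since $\|h_0\|_*=O(\tau^5)=o(\delta)$, statement (12) shows that $m_0$ is $\ell$-monotone.

Consider three kinds of perturbation:

1. $h=\pm e_T$;
2. $h=\lambda s$ with $s\in\Sigma$;
3. $h=-\chi(z)$, provided that $|\bar h|\le\tau^6$.

In each case $m^{h_0+h}$ is $\ell$-monotone by (12). For the third kind, use $g=-\chi(z)$.

These perturbations also satisfy (3). An assignment on $\mathcal T$ changes by a relative amount at most $\lambda/(\tau^5L-1)=O(\tau^2)$. The singleton assignments on $[n]$ are at least $\delta/(2n)$ and change by at most $\tau^6/n$, again a relative amount $O(\tau^2)$. No other assignment changes. So $K$ is sound at all these perturbed priors.

*What the scheme must accept.* Let
$$H=\{h\in\mathbb R^{\mathcal T}:K(m^{h_0+h})\ne\emptyset\}.$$
Treating $p$ as an auxiliary variable gives a description of $H$ of size at most $\exp(N^\beta)+N$. A 2-monotone prior has consistent distributions, so $H$ contains the perturbations of the first two kinds. Apply Lemma 4 with $\kappa=\tau^{-4}$. By (11),
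$$\Pr_z[\kappa\chi(z)\notin H]\le3\tau^2 .$$

Identify $z$ with the set $A=\{i:z_i=1\}$. We discard two further small classes of sets.

- The average coordinate of $\chi(z)$ has second moment $1/M\le\tau^{26}$. So it exceeds $\tau^6$ in absolute value with probability at most $\tau^{14}$.
- The fraction of members of $\mathcal T$ contained in $A$ has mean $2^{-d}$. By Lemma 3(i) its variance is $O(1/n)$. So it falls below $2^{-d-1}$ with probability $O(1/n)$.

The three exceptional probabilities total $O(\tau^2)$, which is at most $\tau$ for large $N$. Fix any remaining $A$, and let $E=A\cup\{0\}$.

*The true bound.* Since $\|h_0\|_*=o(\delta)$,
$$\underline P_0(A)=\frac aM\,\bigl|\{T\in\mathcal T:T\subseteq A\}\bigr|+O(\delta)\ge2^{-d-2}.$$
Also $\overline P_0(\{0\})=\tau^2$. By (2), $\underline P_0(A|E)\ge1-O(\tau^2)\ge1-\tau$.

*The reported bound.* Every $T\subseteq A$ has $\chi_T(z)=1$. The lower probability of $A$ under $m^{h_0-\chi(z)}$ is therefore $O(\delta)$. Let $p'$ be a consistent distribution attaining it. Then $p'(\{0\})\ge\tau^2$, and soundness gives $p'\in K(m^{h_0-\chi(z)})$. Since $\kappa\chi(z)\in H$, there is also a distribution $p''\in K(m^{h_0+\kappa\chi(z)})$.

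The feasible pairs $(m,p)$ form a convex set, and
$$m_0=\frac{\kappa\,m^{h_0-\chi(z)}+m^{h_0+\kappa\chi(z)}}{\kappa+1}.$$
Hence $p=(\kappa p'+p'')/(\kappa+1)$ belongs to $K(m_0)$. It satisfies
$$p(A)\le O(\delta)+1/\kappa=O(\tau^4),\qquad p(\{0\})\ge\tau^2/2 .$$
Thus $p(E)>0$ and $p(A|E)=O(\tau^2)$, which is at most $\tau$ for large $N$. ∎

## 7. Sparsity and Submodular Minimization

A set function whose focal elements have at most $d$ states is a multilinear polynomial of degree at most $d$, and its Möbius assignments are the coefficients. Submodular polynomials can be minimized in polynomial time [15]. When a polynomial is a sum of submodular terms of bounded arity, a small linear relaxation is exact [23]. Theorem 2 shows that submodularity of the whole sum does not suffice.

Let $\mathcal F$ consist of the nonempty subsets of $\Omega$ with at most $d$ states. For $A\subseteq\Omega$, let $x^A\in\{0,1\}^{\mathcal F}$ record which members of $\mathcal F$ are contained in $A$. A *relaxation* is a convex set $H\subseteq\mathbb R^{\mathcal F}$ containing every $x^A$. It is *exact for submodular polynomials* if
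$$\inf_{x\in H}\langle f,x\rangle=\min_A\langle f,x^A\rangle$$
whenever $A\mapsto\langle f,x^A\rangle$ is submodular.

**Theorem 3.** *Let $H$ be exact for submodular polynomials of degree at most $d$ in $N$ variables, with $N$ large in terms of $d$ and $\beta$. If $d\ge4$ and $0<\beta<(d-3)/(d+1)$, every linear description of $H$ has size greater than $\exp(N^\beta)-1$. If $d\ge7$ and $0<\beta<(d-6)/(d-2)$, so does every semidefinite description.*

**Proof** Suppose $H$ has a description of size $R$, and take the matrices $F(x^A)$ from the factorization theorem. Define a scheme with one auxiliary matrix $G\succeq0$, diagonal in the linear case, and the equations
$$p(A)-\sum_{B\subseteq A}m(B)=\operatorname{tr}(F(x^A)G)\qquad(A\subseteq\Omega).$$
It has size at most $R+1$, and every distribution it admits is consistent.

Conversely, let $m$ be 2-monotone and supported on $\mathcal F$, and let $p$ be consistent. Then $p-\underline P$ is a submodular polynomial of degree at most $d$ with minimum 0. By exactness, its linear functional is nonnegative on $H$, so a suitable $G$ exists.

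The scheme is therefore exact at every such $m$. Theorem 2 with $\ell=2$ gives $R+1>\exp(N^\beta)$. ∎

## 8. Conclusion

For $\ell$-monotone priors, the reading of Möbius assignments as linear constraints can be made exact at polynomial cost while focal elements have at most $\ell+1$ states. With one more state it cannot, and small sound schemes can lose almost all posterior information. The priors that show this have $O(N^d)$ focal elements, so Chrisman's representation conditions them exactly, incrementally and in polynomial time. That representation therefore has an advantage which auxiliary variables cannot remove, as long as the assignments enter the constraints affinely.

Two questions are not settled here. The threshold is sharp for linear schemes, but for semidefinite schemes the range $\ell+2\le d\le2\ell+2$ remains. It also remains to decide whether the consistent set of a single sparse 2-monotone prior can require a description of superpolynomial size when the constraints may depend on the assignments in an arbitrary way.

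## References

1. B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. In *Proc. FOCS*, 2016.
2. A. Ben-Aroya, O. Regev, and R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. In *Proc. FOCS*, 2008.
3. R. Bhatia. *Matrix Analysis*. Springer, 1997.
4. A. Billionnet and M. Minoux. Maximizing a supermodular pseudoboolean function: A polynomial algorithm for supermodular cubic functions. *Discrete Applied Mathematics*, 12:1–11, 1985.
5. J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. In *Proc. SODA*, 2020.
6. S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.
7. A. Chateauneuf and J.-Y. Jaffray. Some characterizations of lower probabilities and other monotone capacities through the use of Möbius inversion. *Mathematical Social Sciences*, 17:263–283, 1989.
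8. L. Chrisman. Incremental conditioning of lower and upper probabilities. *International Journal of Approximate Reasoning*, 13:1–25, 1995.
9. V. I. Danilov and G. A. Koshevoy. Cores of cooperative games, superdifferentials of functions, and the Minkowski difference of sets. *Journal of Mathematical Analysis and Applications*, 247:1–14, 2000.
10. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.
11. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.
12. J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.
13. M. Grabisch and H. R. Tiwary. Polyhedral methods for cooperative games: Small lifts and hard faces. Preprint, arXiv:2609.24593, 2026.
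14. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.
15. M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1:169–197, 1981.
16. P. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proc. STOC*, 2017.
17. J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015.
18. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
19. T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 142:255–268, 2013.
20. G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *Proc. FOCS*, 2008.
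21. L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.
22. B. Tessem. Interval probability propagation. *International Journal of Approximate Reasoning*, 7:95–120, 1992.
23. J. Thapper and S. Živný. The power of linear programming for valued CSPs. In *Proc. FOCS*, 2012.
24. P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.
25. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
26. S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157:3347–3358, 2009.
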